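\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\title{The Weakest Stimulus a Randomly Rewired\\ Modular Network Can Remember}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modular network of excitatory neurons can capture a novel pattern from a one-step stimulus and hold it without learning. Johnson, Marro and Torres found in simulations that rewiring synapses between modules lets it respond to somewhat weaker stimuli. We determine how far this effect goes. Take $k^{\gamma}$ modules, $\gamma>1$, of $k+1$ neurons with $k$ unit synapses each, and let $k\to\infty$. We prove that storage of random patterns has a sharp threshold at the stimulus intensity
\[
\bigl(1+\sqrt{\max\{2-\gamma,0\}}\,\bigr)\sqrt{k\ln k},
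\]
when stimuli are separated by a large fixed number of steps. Above it, a suitably rewired network at low temperature follows polynomially many patterns with overlap tending to one. Below it, storage fails for every rewiring probability and every temperature. The optimal network keeps only about $\sqrt{k\ln k}$ of each neuron's $k$ synapses inside its module.
\end{abstract}

\section*{Author summary}

Neurons that excite one another in a small group can keep the group active, or silent, and so remember one bit. The stronger this mutual support, the stronger the signal needed to replace the bit with a new one. We ask how faint the signal can be when the proportion of local connections is chosen as well as possible. In a simple model with many connections per neuron, the signal can be a vanishing fraction of a neuron's total synaptic strength, and the best network has very few local connections. The limit is set by an instability of the whole network. A slight excess of active or silent groups, which almost every pattern has, is amplified until all the groups do the same thing.

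\section*{Introduction}
\subsection*{Easy to write, or hard to erase?}

Johnson, Marro and Torres \cite{JMT} proposed Cluster Reverberation as a mechanism for short-term memory with fixed, equal synapses. Each bit of a pattern is given to a module, which a brief stimulus switches on or off and which then sustains itself. They generated networks by rewiring a proportion $\lambda$ of the synapses of isolated modules. With $k=9$ unit synapses per neuron and a stimulus of intensity $\delta=8.5$, performance was best at an intermediate $\lambda$. Thermal noise also improved the response, though less than rewiring did. Optimal levels of modularity have since been reported for threshold contagion \cite{NFFA} and in simulations of neural reservoirs \cite{RIA}.

The stimuli in Ref.~\cite{JMT} are comparable to the whole recurrent input of a neuron, and the successful networks have mostly local synapses. Is either feature necessary? We ask for the smallest $\delta$ that works for \emph{some} choice of rewiring and temperature, and for the rewiring that attains it. For large degrees we obtain both, including the leading constants, and find that neither feature is needed.

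\subsection*{Communities and consensus}

Between stimuli the model is a noisy majority dynamics, and the closest mathematical work concerns whether communities can keep different opinions. Lambiotte \emph{et al.} \cite{LAH} found a transition for two coupled communities. Shimizu and Shiraga \cite{SS} proved thresholds on the two-block stochastic block model when two or three neighbours are sampled afresh at each step. Wang \emph{et al.} \cite{WWZ} treated two dense blocks whose edges are redrawn when opinions change. Their threshold for the initial bias has a correction of square-root-logarithmic form, determined, like our retention threshold, by whether a few defectors can start a cascade. On a fixed random graph without communities, a chance initial majority grows into a consensus \cite{BCOTT,FKM}. Goel and Sah \cite{GS} recently proved this for polynomially sparse graphs.

Here the wiring is fixed, the number of communities diverges, the relevant proportion of internal synapses tends to zero, and the system is driven. The tree approximation for diluted asymmetric networks \cite{DGZ} does not apply, since short loops are abundant. We borrow three ideas: grouping vertices by their histories, as in Ref.~\cite{GS}; following the difference between two copies of a system \cite{DP}; and bounding the probability of a set that contains few comparable pairs, as in Erd\H{o}s's treatment of the Littlewood--Offord problem \cite{Erdos}.

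\section*{Results}
\subsection*{The network and the task}

There are $M$ modules of $n=k+1$ neurons, as in the simulations of Ref.~\cite{JMT} just described, and $N=nM$. Each neuron starts with a synapse of weight one from every other member of its module. Independently, each synapse is \emph{kept} with probability $1-\lambda$, and is otherwise \emph{rewired} to come from a uniformly chosen neuron in another module. (A source chosen twice counts twice.) The mean number of kept synapses per neuron is
\[
a=(1-\lambda)k .
\]
The activities $s_i=\pm1$ are updated in parallel. For neuron $i$ in module $\mu$,
\begin{equation}
s_i(t+1)=\sign\bigl(h_i(t)+I_\mu(t)+\zeta_i(t)\bigr),
\end{equation}
where the field $h_i$ is the sum of the $k$ presynaptic activities and $I_\mu$ is the stimulus. The noises are independent, with $P(\zeta<x)=\frac12[1+\tanh(x/T)]$. This is the rule of Ref.~\cite{JMT} at temperature $T>0$.

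Let $\xi^0,\xi^1,\dots$ be independent uniform patterns in $\{\pm1\}^M$. At time $0$ every neuron of module $\mu$ has activity $\xi^0_\mu$. For $j\ge1$, pattern $j$ is shown for one step with intensity $\delta\ge0$: $I_\mu(j\tau)=\delta\xi^j_\mu$, and $I_\mu=0$ at all other times. Write $m_\mu$ for the mean activity of module $\mu$ and $m$ for that of the network. The \emph{overlap} with $\xi$ is $M^{-1}\sum_\mu\xi_\mu m_\mu$. The \emph{performance} $\eta_j$ is the overlap with $\xi^j$ averaged over the times $j\tau+1,\dots,(j+1)\tau$.

We let $k\to\infty$ with $M=k^{\gamma+o(1)}$ for a fixed $\gamma>1$. The parameters $\lambda$, $\delta$ and $T$ may depend on $k$. Put
\[
L=\sqrt{k\ln k},\qquad y_*=\sqrt{\max\{2-\gamma,0\}}<1 .
\]
Fix $0<\varepsilon<1$ and let $\tau_0=\lceil2\gamma/\varepsilon\rceil+3$.

\subsection*{The weakest stimulus}

\begin{theorem}\label{store}
Suppose that $\tau\ge\tau_0$, that $T\le\sqrt k/\ln k$, and that
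\[
a\ge(1+\varepsilon)L\quad\text{and}\quad \delta-a\ge(y_*+\varepsilon)L .
\]
Then for every fixed $A$, with probability tending to one, the overlap with the latest pattern is $1-o(1)$ at all times up to $k^A$.
\end{theorem}

\begin{theorem}\label{fail}
Fix $\tau\ge\tau_0$ and $j\ge1$. Suppose that $\delta=O(L)$ and that
\[
a\le(1-\varepsilon)L\quad\text{or}\quad \delta-a\le(y_*-\varepsilon)L .
\]
Then, whatever the temperature, $|\eta_j|\le1/\tau+o(1)$ with probability tending to one.
\end{theorem}

The term $1/\tau$ allows for a pattern that appears for a single step. Both theorems are proved in Analysis. Together they identify the weakest stimulus and the rewiring that attains it, to leading order in $\delta_c$ and $1-\lambda_{\rm opt}$:
\begin{equation}\label{law}
\delta_c=(1+y_*)\sqrt{k\ln k},\qquad \lambda_{\rm opt}=1-\sqrt{\frac{\ln k}{k}} .
\end{equation}
Indeed, if $\delta\ge\delta_c+2\varepsilon L$, Theorem~\ref{store} applies with $a=(1+\varepsilon)L$. If $\delta\le\delta_c-2\varepsilon L$, every $\lambda$ satisfies one of the alternatives in Theorem~\ref{fail}. For $\delta$ of order $L$ and low temperature, the peak of performance against $\lambda$ becomes a plateau with two sharp edges, at $a=L$ and $a=\delta-y_*L$.

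\subsection*{One gain, two thresholds}

The constants have a simple heuristic explanation. Near $\lambda=1$ the fields have a spread of about $\sqrt k$. If a neuron's mean input is at distance $zL$ from zero, reversing one of its inputs changes its state with probability about $k^{-1/2-z^2/2}$. Each neuron reaches about $k$ others, so a small global imbalance $m$ is multiplied in one step by
\[
G(z)=k^{(1-z^2)/2}.
\]
While a pattern is held, $z=a/L$ and this gain acts repeatedly. It must be less than one, which requires $a>L$.

While a pattern is written, the modules that have to switch are at $z=(\delta-a)/L$. The gain now acts only once, on the chance imbalance $M^{-1/2}$ of the old pattern. The resulting field, $kG(z)M^{-1/2}$, must stay below $a$. For $a$ of order $L$ this requires $z^2>2-\gamma$. Thus adding modules makes the network more sensitive, until there are about $k^2$ of them.

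\subsection*{Sudden forgetting}

The proofs also show what happens to an undisturbed memory.

\begin{proposition}\label{life}
Let $\delta=0$ and fix $T>0$. With probability tending to one, if $a\ge(1+\varepsilon)L$ the overlap with $\xi^0$ stays $1-o(1)$ for $\exp(\varepsilon L/8T)$ steps, whereas if $a\le(1-\varepsilon)L$ then $|m(\tau_0+2)|=1-o(1)$.
\end{proposition}

A small relative change in the number of local synapses therefore separates a very long memory from one that is destroyed by a single avalanche. This is not the point at which the pattern ceases to be a fixed point of the noiseless dynamics. For $a=\alpha L$, a proportion $k^{-\alpha^2/2+o(1)}$ of the neurons have an opposing field on average, so an exact fixed point needs $\alpha\ge\sqrt{2\gamma+2}>2$. For $1<\alpha<\sqrt{2\gamma+2}$ there are errors, but they do not spread.

\subsection*{Rewiring against heating}

Theorem~\ref{store} also covers stimuli of the size used in Ref.~\cite{JMT}. If $\delta=\Delta k$ with $0<\Delta<1$, every fixed $\lambda\in(1-\Delta,1)$ gives $\eta_j\to1$ at low temperature. With $\lambda=0$ and $\tau$ fixed, no temperature does so. If $T=o(k)$ the modules do not switch, by Eq.~(\ref{polar}) below, and if $T/k$ is bounded away from zero, Eq.~(\ref{hot}) keeps $|m_\mu|$ away from one. This is a large-degree counterpart of the advantage of rewiring seen in the simulations.

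\section*{Discussion}

Cluster Reverberation needs much less modularity than one might expect. Inputs from other modules nearly cancel, so local synapses have only to overcome their fluctuations, by a margin large enough to suppress the uniform mode. For $k=10^4$, the leading term in Eq.~(\ref{law}) puts about three per cent of the synapses inside modules. A low proportion of local connections is therefore not in itself evidence against the mechanism.

The results are asymptotic, and we do not claim numerical accuracy at $k=9$. The optimum is taken over the rewiring family of Ref.~\cite{JMT}, and specially designed wirings might do better. Theorem~\ref{fail} is proved for a fixed interval between stimuli, and we have not treated $\gamma\le1$. Since both thresholds come from the uniform mode, it would be interesting to know how much inhibition of that mode lowers them.

\section*{Analysis}

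Below, $c$ and $C$ are positive constants that may depend on the fixed parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is eventually smaller than every power of $k$. Polynomially many events obeying such a bound uniformly hold simultaneously w.o.p. Note that $k/M\to0$ like a power of $k$, and that $P(|\zeta|>x)\le2e^{-2x/T}$.

A \emph{run} lasts a bounded number $t_0$ of steps, with a given initial state and given stimuli. Random patterns are handled by conditioning. Since the synapses are excitatory, two runs with the same network, noise and stimuli preserve the coordinatewise order of their states. Lemmas~\ref{clamp} and~\ref{sort} use only that each neuron's next state is a prescribed function of its own field and noise.

\subsection*{Fields in a fixed network}

The state of the network depends on the synapses through which it is read. The following cavity argument removes this dependence at a bounded cost per neuron.

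\begin{lemma}\label{clamp}
For each neuron $i$ and each possible trajectory $\mathbf x$, let $E_i(\mathbf x)$ be an event of probability at most $p$ determined by the synapses onto $i$. Let $\mathbf X$ be the actual trajectory. Then $P(E_i(\mathbf X))\le2^{t_0}p$, and w.o.p.\ $E_i(\mathbf X)$ holds for at most $6\cdot2^{t_0}np+\ln^2k$ neurons in each module.
\end{lemma}

\begin{proof}
Choose $q$ neurons and clamp them to prescribed histories, in one of $2^{qt_0}$ ways. The resulting trajectory is independent of the synapses onto these neurons, so all $q$ events hold for it with probability at most $p^q$. One of the clamped trajectories equals $\mathbf X$. Hence the $q$ events $E_i(\mathbf X)$ all hold with probability at most $(2^{t_0}p)^q$. A module contains $q$ such neurons with probability at most $(e2^{t_0}np/q)^q$, which gives the result.
\end{proof}

Define
\[
H_\mu(t)=a\,m_\mu(t)+\lambda k\,m(t)+I_\mu(t).
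\]
For a fixed state, $h_i$ is a sum of $k$ independent signs, and $h_i+I_\mu$ has mean $H_\mu+O(1)$. By Hoeffding's inequality and Lemma~\ref{clamp}, for any given $x=x(k)$, w.o.p.\ every module satisfies
\begin{equation}\label{dev}
\#\{i\in\mu:\ |h_i(t)+I_\mu(t)-H_\mu(t)|>x\}\le Cne^{-x^2/2k}+\ln^2k .
\end{equation}
Apply this with $x=l\sqrt k$ for $l=1,\dots,\lceil\ln k\rceil$, and count the noises exceeding $lT$ in modulus. We obtain, w.o.p.\ and uniformly in $\mu$,
\begin{equation}\label{polar}
|m_\mu(t+1)-\sign H_\mu(t)|\le C\exp\Bigl(-\frac{|H_\mu(t)|}{\sqrt k+T}\Bigr)+o(1).
\end{equation}
If $T/\sqrt k\to\infty$, taking $\sqrt k\ll x\ll T$ and averaging over the fresh noise gives, again w.o.p.,
\begin{equation}\label{hot}
m_\mu(t+1)=\tanh\bigl(H_\mu(t)/T\bigr)+o(1).
\end{equation}

\subsection*{Sorting neurons by their histories}

We need much finer control of $m$. Consider one run, or two runs sharing the network and noise. A neuron's \emph{history} is its sequence of states, or of pairs of states. The \emph{profile} lists how many neurons have each complete history. There are boundedly many histories, so only $k^{O(1)}$ profiles are possible.

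Given a profile, cut $[0,1]$ into consecutive intervals, one for each history in lexicographic order, with lengths proportional to the counts. Let $\phi_t(u)$ be the state at time $t$ in the history at $u$, and $\phi'_t(u)$ that of the second run if there is one. Thus $\int\phi_t=m(t)$. Call $u$ \emph{irregular} if it is within $2/M$ of an endpoint of an interval. The irregular points have measure $O(1/M)$.

\begin{lemma}\label{sort}
Without changing the joint law of the trajectory, the noise and the kept synapses, the process can be constructed as follows. Each rewired synapse $e$ carries an independent uniform $U_e\in[0,1]$. Unless $U_e$ is irregular for the realised profile, $e$ transmits $\phi_t(U_e)$ at every time $t$, and $\phi'_t(U_e)$ in the second run.
\end{lemma}

\begin{proof}
At time $t$, sort the neurons outside the module receiving $e$ by their histories up to $t$. Let $e$ transmit the current state of the neuron at relative position $U_e$. Sorting longer histories refines the sorting of shorter ones. Over the whole run, therefore, $e$ transmits the complete history at position $U_e$ in the final list.

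Fix the noise, the kept synapses and a candidate trajectory $\mathbf x$. In both the original model and this one, $\mathbf X=\mathbf x$ exactly when every neuron, fed with histories taken from $\mathbf x$, reproduces its own history in $\mathbf x$. In both, each rewired synapse is then fed the history of an independent uniform neuron outside its module. So $P(\mathbf X=\mathbf x)$ is the same. Finally, deleting one module from the full list moves each endpoint by at most $1/(M-1)$.
\end{proof}

We call a rewired synapse irregular or regular according to its $U_e$. For each \emph{fixed} profile we can now use independence, and then take a union bound over profiles.

\subsection*{Holding and writing: proof of Theorem~\ref{store}}

Put $\theta=\varepsilon/4$. W.o.p.\ all noises up to time $k^A$ have modulus at most $\theta L/2$. Let $\xi,\xi'$ be consecutive patterns, and write $\xi_i$ for the bit of the module containing $i$. W.o.p.\ the four \emph{classes} of modules defined by $(\xi_\mu,\xi'_\mu)$ have proportions $\frac14+O(M^{-1/2}\ln k)$. We condition on such a pair.

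\paragraph{Step 1: a pattern has a well.}
Let $B$ be the set of neurons with $\xi_ih_i\le\theta L$ when the state is exactly $\xi$. The mean of $\xi_ih_i$ is $a+o(L)$. Neurons therefore belong to $B$ independently, each with probability at most
\[
p=\exp\bigl(-(a-2\theta L)^2/2k\bigr).
\]
Since $a\ge(1+4\theta)L$, we have $p\le k^{-1/2-2\theta}$ and $ap\le1$ for large $k$. The membership of neurons other than $i$ is independent of the synapses onto $i$. Chernoff's bound then shows that w.o.p.\ $|B|\le2Nk^{-1/2-2\theta}$, and that every neuron has at most $\ln^2k$ kept and $\sqrt k$ rewired synapses from $B$.

The \emph{well} of $\xi$ is the set of states that agree with $\xi$ outside $B$. In such a state $|m|\le k^{-1/2}$, and every $i\notin B$ has $\xi_ih_i\ge\theta L-4\sqrt k>\theta L/2$. So the well is not left in the absence of a stimulus. For fixed $T$ the probability of leaving is at most $2Ne^{-\theta L/T}$ per step, which proves the first half of Proposition~\ref{life}.

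\paragraph{Step 2: reduction to bounded runs.}
Suppose that the state is in the well of $\xi$ at $r=\lceil1/\varepsilon\rceil$ steps before $\xi'$ is shown. It lies between the two states of the well in which $B$ is entirely $+1$ or entirely $-1$. By monotonicity it suffices to follow these two. Each is obtained from $\xi$ by a preliminary step in which a neuron's state is a function of its own field. Lemmas~\ref{clamp} and~\ref{sort} therefore apply, however long the preceding evolution was.

\paragraph{Step 3: the global imbalance.}
Let $\rho=k^{-1+y_*^2/2}=\max\{k^{-\gamma/2},k^{-1}\}$. We claim that w.o.p., for each of the $r$ steps and for the stimulus step,
\begin{equation}\label{rec}
|m(t+1)|\le k^{o(1)}\Bigl[\rho+\bigl(k|m(t)|+1\bigr)k^{-(1+z^2)/2}\Bigr],
\end{equation}
where $z=1+3\theta$ without the stimulus and $z=y_*+3\theta$ with it.

Use the construction of Lemma~\ref{sort}. The bounds from Step~1 on $|m|$ and on kept synapses from neurons disagreeing with $\xi$ remain valid, since they concern only the trajectory and the kept synapses. For a fixed profile put
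\[
S_i=\xi_i\cdot\#\{\text{kept synapses onto }i\}+\sum_{e\text{ rewired onto }i}\phi_t(U_e).
\]
The $S_i$ are independent, and each is a sum of $k$ independent signs of mean $(1-\lambda)\xi_i+\lambda m(t)$. W.o.p., for all profiles, no neuron has more than $\ln^2k$ irregular synapses. For the realised profile, then, $|h_i(t)-S_i|\le4\ln^2k$.

Let $\Psi(\sigma,u,w)=E\sign(S+w+\zeta)$, where $S$ is a sum of $k$ independent signs of mean $(1-\lambda)\sigma+\lambda u$. The mean activity at time $t+1$ of a class with old bit $\sigma$ and stimulus $I$ lies between the two class averages of $\sign(S_i+I\pm4\ln^2k+\zeta_i)$. Since $N/k^2=k^{\gamma-1+o(1)}$, Hoeffding's inequality puts these averages within $1/k$ of
\[
\Psi(\sigma,m(t),I\pm4\ln^2k),
\]
w.o.p.\ for all profiles. Now $\Psi(-\sigma,0,-I)=-\Psi(\sigma,0,I)$, so the values $\Psi(\sigma,0,I)$ contribute only $O(M^{-1/2}\ln k)$ to $m(t+1)$.

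Change the mean of one sign at a time, and then insert the shift $\pm4\ln^2k$. This alters $\Psi$ by at most $C(k|m(t)|+\ln^2k)\,\pi$, apart from a negligible term due to $|\zeta|>\theta L/2$. Here $\pi$ bounds the probability that a sum of $k-1$ or $k$ of the signs takes any one value within $\theta L/2+5\ln^2k$ of $-I$. Making the change continuously in $u$, we need only consider identically distributed signs. Such a value is at distance at least $zL$ from the mean, because $|a\sigma+I|\ge(z+\theta)L$ and $k|m(t)|\le\sqrt k$. A binomial law decreases away from its mode, so comparison with the preceding $\lfloor\sqrt k/2\rfloor$ values gives
\[
\pi\le Ck^{-1/2}\exp\bigl(-(zL-\sqrt k)^2/2k\bigr)=k^{-(1+z^2)/2+o(1)} .
\]
This proves Eq.~(\ref{rec}).

Without the stimulus, Eq.~(\ref{rec}) gives $|m(t+1)|\le k^{o(1)}\rho+k^{-2\theta}|m(t)|$. After $r$ steps, $|m|\le k^{o(1)}\rho$. If $t$ is now the time of the stimulus, then
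\[
|m(t+1)|\le k^{o(1)}\bigl[\rho+k^{-1/2-(z^2-y_*^2)/2}\bigr]=o(k^{-1/2}).
\]

\paragraph{Step 4: entering the new well.}
At the stimulus $\xi'_\mu H_\mu(t)\ge3\theta L$, so Eq.~(\ref{polar}) gives $m_\mu(t+1)=\xi'_\mu+o(1)$ for all $\mu$. With Step~3, this yields $\xi'_\mu H_\mu(t+1)\ge(1+3\theta)L$. By Eq.~(\ref{dev}) with $x=(1+2\theta)L$, at most $k^{1/2-\theta}$ neurons per module disagree with $\xi'$ at time $t+2$.

For any fixed trajectory with this property, a neuron has w.o.p.\ at most $\sqrt k$ synapses from those neurons. By Lemma~\ref{clamp} the same holds for the actual trajectory. As in Step~1, the state at time $t+3$ is then in the well of $\xi'$. The overlap with $\xi'$ is $1-o(1)$ from $t+1$ on. Since $\tau\ge r+3$, induction and a union bound over at most $k^A$ patterns complete the proof. \qed

\subsection*{Growth of a small difference}

For the converse we need a lower bound on the gain. We compare two ordered runs, so that their differences cannot cancel.

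\begin{lemma}\label{gain}
Let $a,\delta,T=O(L)$. Let two runs $s\le s'$ share the network, noise and stimuli, and let $d(t)$ be the proportion of neurons on which they differ. Fix $c>0$, $0<\theta<1$ and $z\ge0$. Suppose either that $z\le1$, and put $z_0=z$, or that $T\ge cL$, and put $z_0=0$. Then w.o.p., for every $t<t_0$, the conditions
\begin{enumerate}
\item[(i)] $|m(t')|\le\frac12$ in the first run for all $t'\le t$,
\item[(ii)] $d(t)\ge cM^{-1/2}$,
\item[(iii)] at least $cM$ modules have $|H_\mu(t)|\le zL$ in the first run,
\end{enumerate}
together imply
\[
d(t+1)\ge k^{-z_0^2/2-\theta}\min\{1,\sqrt k\,d(t)\}.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{sort}. Fix a profile of ordered histories satisfying (i), (ii) and $|m(t)|=O(L/k)$, the last being a consequence of (iii). Write $m=m(t)$ and $d=d(t)$.

Drive each module, from its initial state in the first run, with $\phi$ in place of the rest of the network. In the \emph{lower version} its irregular synapses always transmit $-1$, and in the \emph{upper version} they transmit $+1$. Different modules are now independent. If the fixed profile is the realised one, the first run lies between the two versions.

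\emph{The versions are close.} In a given module, clamp at most $q$ neurons to arbitrary histories, possibly different in the two versions. Let $f(t',q)$ be the largest possible expected number of neurons on which the versions differ at time $t'$. Clearly $f(0,q)\le q$.

For an unclamped neuron, let $W$ count its synapses that are irregular, or are kept and come from a neuron differing at time $t'$. It can differ at time $t'+1$ only if $W\ge1$ and its total input in the lower version is within $2W$ of zero. Clamp this neuron too, at the cost of a factor $4^{t_0}$, as in Lemma~\ref{clamp}. The module is then independent of its synapses, so $EW\le(a/k)f(t',q+1)+Ck/M$.

Condition on the module and on which of these synapses are kept or irregular. Except with probability $e^{-\Omega(k)}$, at least $k/2$ regular synapses remain. By (i) they carry independent signs whose mean has modulus at most $2/3$, so their sum has no atom larger than $Ck^{-1/2}$. Summing over neurons,
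\[
f(t'+1,q)\le q+C\sqrt k\,\Bigl[\frac ak f(t',q+1)+\frac kM\Bigr].
\]
Since $a/\sqrt k=O(\sqrt{\ln k})$ and $t$ is bounded,
\begin{equation}\label{close}
f(t,1)\le(\ln k)^{O(1)}\bigl(1+k^{3/2}/M\bigr)=o(k/L).
\end{equation}

\emph{A single neuron.} Call the module \emph{poised} if $|av+\lambda km+I_\mu(t)|\le zL$ for some $v$ between the mean activities of its two versions at time $t$. Let $g_i^-\le g_i^+$ be the total inputs to $i$ at time $t$ in the two versions, including stimulus and noise. Let $R_i$ count its regular synapses with $\phi_t(U_e)\ne\phi'_t(U_e)$. Call $i$ \emph{caught} if
\[
g_i^+<0<g_i^-+2R_i .
\]
For the realised profile, the modules in (iii) are poised, and every caught neuron differs between the two runs at time $t+1$. We show that
\begin{equation}\label{caught}
P(i\text{ caught})\ge\bigl(P(\text{poised})-o(1)\bigr)\,k^{-z_0^2/2-\theta/2}\min\{1,\sqrt k\,d\}.
\end{equation}

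Clamp $i$ to $-1$ in the lower version and to $+1$ in the upper one. The clamped versions enclose the unclamped ones, and are independent of the synapses and noise of $i$. By Eq.~(\ref{close}), with probability $1-o(1)$ they differ on $o(n)$ neurons at time $t$, none of which has a kept synapse onto $i$. By Chebyshev's inequality, with probability $1-o(1)$, $i$ has $O(L)$ kept synapses, and their sum is within $o(L)$ of $a$ times the mean activity of the lower clamped version.

Hence, with probability at least $P(\text{poised})-o(1)$, the $O(L)$ kept synapses of $i$ carry the same sum $J$ in both clamped versions, and
\[
|J+\lambda km+I_\mu(t)|\le zL+o(L).
\]
This last event does not involve the variables $U_e$ or the noise of $i$. Condition on data for which it holds. Condition also on $i$ having no irregular synapse, which has probability $1-o(1)$. Then
\[
g_i^-=g_i^+=J+Y+I_\mu(t)+\zeta_i(t),
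\]
where $Y$ is a sum of $k-O(L)$ independent signs of common mean $m+O(1/M)$. In particular $EY=\lambda km+o(L)$.

With probability bounded away from zero, the noise is such that
\[
|J+EY+I_\mu(t)+\zeta_i(t)|\le(z_0+\theta/4)L .
\]
If $z_0=z$, it suffices that $|\zeta_i(t)|\le\theta L/8$. If $T\ge cL$, it suffices that $\zeta_i(t)$ fall in a given interval of length $\theta L/4$ within $O(L)$ of the origin. Fix such a noise value and put $\ell=\lceil\min\{kd,\sqrt k\}/12\rceil$. Almost surely, $\ell$ attainable values of $Y$ give $-2\ell<g_i^\pm<0$. By Stirling's formula each has probability at least $k^{-1/2-(z_0+\theta/4)^2/2-o(1)}$.

Given such a value, at least $k/3$ synapses have $\phi_t(U_e)=-1$. Each of them independently has $\phi'_t(U_e)=+1$ with probability at least $d-O(1/M)\ge d/2$. Thus $P(R_i\ge\ell\mid Y)\ge c'\min\{1,kd\}$: for $\ell=1$ use the bound $1-e^{-kd/6}$, and for $\ell\ge2$ use $\ell\le kd/6$ and the median of the binomial law. Since $\ell\min\{1,kd\}\ge\min\{kd,\sqrt k\}/12$, multiplying these bounds gives Eq.~(\ref{caught}).

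\emph{Summing over modules.} If the expected number of poised modules is below $cM/2$, then w.o.p.\ fewer than $cM$ are poised, and this profile does not occur together with (iii). Otherwise, sum over modules the proportions of caught neurons. These are independent variables in $[0,1]$. By Eq.~(\ref{caught}) their total mean is at least
\[
\tfrac13cM\,k^{-z_0^2/2-\theta/2}\min\{1,\sqrt k\,d\}\ \ge\ c'M^{1/2}k^{-\theta/2},
\]
which grows like a positive power of $k$. By Chernoff's bound the sum is w.o.p.\ at least half its mean. A union bound over profiles finishes the proof.
\end{proof}

\subsection*{Failure at every temperature: proof of Theorem~\ref{fail}}

It suffices to treat subsequences along which $a/L$, $\delta/L$, $T/L$, $a/T$ and $a/k$ converge in $[0,\infty]$. Let $\alpha=\lim a/L$ and, if this is finite, $y=\lim(\delta-a)/L$. Statements involving $o(1)$ are read along any sequence of realisations satisfying Eqs.~(\ref{polar}) and~(\ref{hot}), where applicable, in which the four classes of $(\xi^0,\xi^1)$ and of $(\xi^0,\xi^j)$ have proportions $\frac14+o(1)$. We pass to further subsequences when needed.

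If at some time $k|m|\gg L+a+T$, then Eq.~(\ref{polar}) gives $|m|=1-o(1)$ at every later time of the run. We call this \emph{collapse}. After it, the overlap with $\xi^j$ is $o(1)$.

\paragraph{Case 1: $T/L\to\infty$ and $a=O(T)$.}
Here $\delta=o(T)$. By Eq.~(\ref{hot}) and induction, modules with the same initial bit have the same activity up to $o(1)$. Since $\xi^j$ is nearly balanced on each of these two groups, $\eta_j=o(1)$.

\paragraph{Case 2: $a\ge cL$, $a-\delta\ge ca$ and $T=o(a)$.}
Say that the network \emph{keeps} $\xi^0$ if its overlap with $\xi^0$ is $1-o(1)$. Suppose it does so at time $t$, and by symmetry let $m(t)\ge0$. All but $o(M)$ of the modules with $\xi^0_\mu=1$ have
\[
H_\mu(t)\ge a(1-o(1))-\delta\gg\sqrt k+T,
\]
so they remain active. If $a$ is of order $k$, then $\lambda km(t)=o(a)$, the same reasoning applies to the silent modules, and $\xi^0$ is kept. If $a=o(k)$, there are two possibilities. Either $m(t+1)=o(1)$, which forces almost all the other modules to remain silent, so that $\xi^0$ is kept; or $|m(t+1)|$ is bounded away from zero, and collapse follows. So the overlap with $\xi^j$ is $o(1)$ at all times but at most one.

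\medskip
These cases cover every subsequence on which $a/L$ or $T/L$ diverges. They also cover $T=o(L)$ with $y<0$. By the hypothesis of the theorem, what remains has $a,T=O(L)$ and falls under one of the following:
\begin{itemize}
\item[] \textbf{Case 3:} $T\ge cL$, or else $T=o(L)$ and $\alpha\le1-\varepsilon$.
\item[] \textbf{Case 4:} $T=o(L)$, $\alpha>0$ and $0\le y<y_*$.
\end{itemize}
Say that a run \emph{survives} if $|m(t)|\le k^{-1/2}\ln k$ for all $t\le\tau+1$. A run that does not survive has collapsed by time $\tau+2$, and then $|\eta_j|\le1/\tau+o(1)$. It remains to show that the survival probability $P_s$ tends to zero.

Fix an integer $K\ge2$ and independent uniform variables $V_\mu\in[0,1]$. For $l=1,\dots,K$, start a run from the pattern whose active modules are those with
\[
V_\mu\le\frac12+\frac{l}{K^2\sqrt M}.
\]
All $K$ runs share the network, noise and stimuli. By Pinsker's inequality, each initial pattern is within total variation distance $2/K$ of a uniform one. We shall show that any two of the runs both survive with probability $o(1)$. Then $K(P_s-2/K)\le1+o(1)$, and since $K$ is arbitrary, $P_s\to0$.

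Consider two of the runs. Each module differs in their initial patterns with a probability $\beta\ge K^{-2}M^{-1/2}$, so w.o.p.\ $d(0)=(1+o(1))\beta$. Suppose that both survive. Because they are ordered,
\begin{equation}\label{small}
d(t)\le k^{-1/2}\ln k\qquad(t\le\tau+1).
\end{equation}

\paragraph{Case 3: the imbalance grows unaided.}
Let $t<\tau$ and $\theta=\varepsilon/8$. If $T\ge cL$, survival at $t+1$ and Eq.~(\ref{polar}) give $k|m(t)|\le CL$. Condition (iii) of Lemma~\ref{gain} then holds with some constant $z$, and $z_0=0$.

If $T=o(L)$, they give $\lambda k|m(t)|\le(\alpha+\theta)L$. Suppose $m(t)\ge0$, the other sign being symmetric. Since $m(t)=o(1)$, at least $\theta M/3$ modules have $m_\mu(t)\le\theta$. For these,
\[
|H_\mu(t)|\le(\alpha+3\theta)L\le(1-\varepsilon/2)L .
\]
In both situations Lemma~\ref{gain} yields
\[
d(t+1)\ge\min\bigl\{k^{-1/2+\varepsilon/4},\ k^{\varepsilon/4}d(t)\bigr\}.
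\]
As $d(0)\ge k^{-\gamma/2-o(1)}$ and $\tau\ge2\gamma/\varepsilon$, we get $d(\tau)\ge k^{-1/2+\varepsilon/4}$, contradicting Eq.~(\ref{small}). With $\delta=0$ and $\tau=\tau_0$, this also proves the second half of Proposition~\ref{life}.

\paragraph{Case 4: the stimulus triggers the collapse.}
Before the stimulus, the argument of Case~2 applies with $\delta=0$. Each surviving run therefore keeps its own initial pattern at time $\tau$.

Given the lower run, each of its initially silent modules is active in the upper initial pattern with probability at most $3\beta$. So, if the lower run keeps its pattern, the expected number of its errors inside the modules where the two patterns differ is $o(\beta N)$. The same holds for the upper run. By Markov's inequality, outside an event of probability $o(1)$, joint survival implies $d(\tau)\ge\beta/2$.

Fix a small $\theta>0$, and put $u=\lambda km(\tau)/L$ in the lower run. Suppose $u\ge0$, the other sign again being symmetric. If $u>y+\theta$, three of the four classes of $(\xi^0,\xi^1)$ become active, by Eq.~(\ref{polar}). Then $m(\tau+1)\ge\frac12-o(1)$, and the run does not survive. Hence $u\le y+\theta$, and almost all modules with $(\xi^0_\mu,\xi^1_\mu)=(1,-1)$ satisfy
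\[
|H_\mu(\tau)|=|u-y+o(1)|\,L\le(y+2\theta)L .
\]
Apply Lemma~\ref{gain} with $z=y+2\theta$. In this case $y_*^2=2-\gamma$, so
\[
d(\tau+1)\ge k^{-z^2/2-\theta+(1-\gamma)/2-o(1)}=k^{-1/2+(y_*^2-z^2)/2-\theta-o(1)} .
\]
Since $y<y_*$, this contradicts Eq.~(\ref{small}) when $\theta$ is small enough. \qed

\end{document}
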